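# A SHIFTED FACTORIZATION UPDATE FOR NON-HERMITIAN HSS MATRICES AT NEARLY THE COST OF A MATRIX-VECTOR PRODUCT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour-integral eigensolvers factorize $\mu I-A$ for many shifts $\mu$. For a non-Hermitian hierarchically semiseparable (HSS) matrix of order $n$ and rank $r$, existing updates save a constant fraction of the $\mathcal O(r^2n)$ flops per shift. We show that the cost per shift can be made linear in $r$. Let $A$ be in balanced HSS form with orthonormal bases and $\|A\|\le1$, and let $\epsilon$ be a tolerance. After a deterministic precomputation of $r^2n\log^{\mathcal O(1)}(n/\epsilon)$ flops, the factors for any shift in the square $[-2,2]^2$ cost $\mathcal O(rn\log(n/\epsilon))$ flops, and each right-hand side costs $\mathcal O(rn)$ flops. The backward error is at most $4\epsilon$ for shifts outside the $4\epsilon$-pseudospectrum. For the other shifts, the output is a quasi-optimal regularized solution. All the computations use $\mathcal O(\log(n/\epsilon))$ bits, and nothing is assumed about the eigenvalues or eigenvectors.

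**Key words.** shifted factorization update, HSS matrix, contour-integral eigensolver, quadsection, delayed pivot.

**AMS subject classifications.** 15A23, 65F05, 65F15, 65Y20.

## 1. Introduction

We study the shifted linear systems
$$(\mu I-A)x=b,\qquad A\in\mathbb C^{n\times n},\tag{1.1}$$
where $A$ is a fixed non-Hermitian matrix and both $\mu$ and $b$ vary. Such systems are solved at every quadrature node of a contour-integral eigensolver. For dense $A$, one Hessenberg reduction brings the cost of each shift down to the order of a matrix-vector product [9].

If $A$ is an HSS matrix of rank $r$, a factorization costs $\mathcal O(r^2n)$ flops and a matrix-vector product costs $\mathcal O(rn)$ [2, 14]. Hessenberg reduction does not preserve this structure in general. Ye, Xia, Chan, Cauley, and Balakrishnan [15] instead divide the ULV factorization into a pre-shift part, done once, and a post-shift part, repeated for each $\mu$. This saves about 40% per shift and extends a Hermitian update in [13]. Boito, Eidelman, and Gemignani [1] save about half for quasiseparable matrices. These results raise a question: *how small can the post-shift part be made, if the pre-shift part is to cost about one factorization?*

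For Hermitian $A$, an answer follows from the structured eigendecomposition in [10, 11], which costs $\mathcal O(r^2n\log^2n)$ flops. A non-Hermitian matrix may be defective or have exponentially ill-conditioned eigenvectors, and we know of no update for this case that saves more than a constant factor. Interpolation in a parameter has been used for hierarchical kernel matrices [8] and for inverses [16]. The difficulty in interpolating a factorization is that a pivot block may be nearly singular on a whole region of shifts.

We show that the post-shift part can be reduced to the order of $\log(n/\epsilon)$ matrix-vector products. The main result, Theorem 4.3, assumes a balanced HSS form with orthonormal bases, the scaling $\|A\|\le1$, and $\mu\in\Omega_0=[-2,2]^2\subset\mathbb C$. (Outside $\Omega_0$, the Neumann series converges with ratio at most $1/2$.) It gives relative error at most $2\epsilon\|(\mu I-A)^{-1}\|$ at the costs in Table 1.1. The shifts need not be known in advance.

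TABLE 1.1. *Flop counts, where $\tilde{\mathcal O}$ hides a fixed power of $\log(n/\epsilon)$.*

| | Pre-shift | Each shift | Each right-hand side |
|---|---|---|---|
| [15] | $\frac{46}{3}r^2n$ | $\frac{70}{3}r^2n$ | $\mathcal O(rn)$ |
| Theorem 4.3 with $\rho=2$ | $\tilde{\mathcal O}(r^2n)$ | $\mathcal O(rn\log(n/\epsilon))$ | $\mathcal O(rn)$ |

The method gives each node of the HSS tree its own quadsection of the shift plane, and stores the local factors on each square as polynomials in $\mu$. It has three ingredients.

1. We work with the wide pencil $(\mu I-A,\ \epsilon I)$. The number of directions in which its row space moves over a disk is controlled by a measure of total mass at most $n$. This bounds the number of squares, however nonnormal $A$ is.
2. On each square we eliminate only the nearly stationary directions and pass the others to the parent node. Allowing $r/\log^{\mathcal O(1)}(n/\epsilon)$ delayed rows keeps the precomputation quadratic in $r$.
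3. We find the stationary directions with matrix orthogonal polynomials. Their extremal property prevents condition numbers from multiplying across the levels of the tree.

The underlying tools are classical. Delayed pivots come from multifrontal methods [5], and Lemma 3.3 is the minimum-phase property from multivariate prediction theory [3, 12]. Lemma 2.1 is a matrix form of the principle that a holomorphic curve of small area oscillates little. Coverings with logarithmically many scales appear in a different setting in [6].

The result concerns complexity. It improves on [15] when $r$ is large compared with $\log(n/\epsilon)$ and there are many shifts. The hidden logarithmic powers are large, the working precision is a constant multiple of $\log(n/\epsilon)$ bits, and we report no numerical experiments.

Section 2 analyzes the variation of row spaces. Section 3 gives the elimination step on one disk. Section 4 presents the update, its accuracy and complexity, and its applications. We use the following notation:

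- $\|\cdot\|$ is the 2-norm, and $\sigma_{\min}(M)=\min\|wM\|$ over unit row vectors $w$.
- $(F,H)$ and $(F;H)$ are horizontal and vertical concatenations. Empty blocks are allowed.
- Disks are closed, and $t\mathcal D$ is the disk $\mathcal D$ dilated by $t$ about its center. Holomorphic on $\mathcal D$ means holomorphic in a neighborhood of $\mathcal D$.
- $n\ge2$, $0<\epsilon\le\frac12$, and $\Lambda=\log_2(n/\epsilon)$. A quantity is *moderate* if it is at most $(n/\epsilon)^C$ for an absolute constant $C$.

## 2. Analysis of the variation of row spaces

Fix a separation ratio $\rho$ with $2\le\rho\le n$. Let $l\le\log_2n+2$ be the number of levels of the tree in Section 4.1, and set
$$\begin{gathered}\gamma=10\rho,\qquad \sigma=\epsilon/\gamma,\qquad \theta=2^{-1/(6l)},\qquad \chi=(1-\theta^2)^{-1/2},\qquad \kappa=4\chi\gamma,\\ \beta=\frac1{100l^2},\qquad \eta=\frac{\beta}{2\chi},\qquad \tau=\frac{\eta^2}{24},\qquad e_*=\frac{\tau\sigma}{20}.\end{gathered}\tag{2.1}$$
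These numbers and their reciprocals are moderate, and $1/\tau=\mathcal O(l^5)$.

A linear pencil $N(z)$ with $\nu$ rows is *admissible* if it has full row rank for all $z\in\mathbb C$, satisfies $\|\mathrm dN/\mathrm dz\|\le1$, and has singular values in $[\sigma,\gamma]$ for $|z|\le8\rho$.

A space $\mathcal Y$ of constant row vectors is *stationary* on a disk $\mathcal D$ if every $y\in\mathcal Y$ has a holomorphic row vector $g$ with
$$\|g(z)N(z)-y\|\le\tau\|y\|,\qquad z\in\mathcal D.\tag{2.2}$$
The *defect* $\operatorname{def}(N,\mathcal D)$ is $\nu$ minus the largest dimension of a stationary space. It cannot increase when $\mathcal D$ shrinks.

By the Cauchy-Binet formula, $\phi=\frac12\log\det(NN^*)$ is the logarithm of the norm of a nonvanishing polynomial vector of degree at most $\nu$. It is therefore smooth and subharmonic, and $\phi(z)\le\nu\log|z|+\mathcal O(1)$ at infinity. By Jensen's formula, the positive measure $\omega=\frac1{2\pi}\Delta\phi$ satisfies
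$$\omega(\mathbb C)\le\nu.\tag{2.3}$$

**LEMMA 2.1.** *For an admissible pencil and any disk, $\operatorname{def}(N,\mathcal D)\le16\,\omega(5\mathcal D)/\tau^2$.*

*Proof.* Let $\varrho$ be the radius of $\mathcal D$. For $z_0\in\mathcal D$, Jensen's formula gives
$$\mathcal J(z_0)\equiv\frac1{2\pi}\int_0^{2\pi}\phi(z_0+4\varrho e^{\mathbf it})\,\mathrm dt-\phi(z_0)=\int_{5\mathcal D}\log^+\frac{4\varrho}{|z-z_0|}\,\mathrm d\omega(z).$$
The area integral of $\log^+(4\varrho/|z|)$ over $\mathbb C$ is $8\pi\varrho^2$. Averaging over $z_0\in\mathcal D$ thus yields a point with $\mathcal J(z_0)\le8\omega(5\mathcal D)$.

On the circle $|z-z_0|=4\varrho$, the matrix $NN^*$ is a positive definite trigonometric polynomial. By the matrix Fejér-Riesz theorem [4], it equals $\Psi\Psi^*$ there, where $\Psi$ is a matrix polynomial invertible on the enclosed closed disk. Then $\Xi=\Psi^{-1}N$ has orthonormal rows on the circle, so the singular values $s_j$ of $\Xi(z_0)$ are at most 1. Since $\log|\det\Psi|$ is harmonic,
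$$\sum_j(1-s_j^2)\le-\sum_j\log s_j^2=2\mathcal J(z_0)\le16\,\omega(5\mathcal D).$$
Hence all but $16\omega(5\mathcal D)/\tau^2$ of them satisfy $s_j^2\ge1-\tau^2$.

Let $w$ be a unit row vector in the corresponding left singular subspace, and put $y=w\Xi(z_0)$. Expand $w\Xi$ in powers of $(z-z_0)/(4\varrho)$. By Parseval's identity, the squared norms of the nonconstant coefficients sum to at most $\tau^2$. The expansion variable has modulus at most $\frac12$ on $\mathcal D$, so $\|w\Xi-y\|\le\tau/\sqrt3\le\tau\|y\|$ there. This is (2.2) with $g=w\Psi^{-1}$, and the map $w\mapsto y$ is injective. ∎

From now on, a *square* is one obtained from $\Omega_0$ by repeated quadsection. For a square $\Omega$ of side $a$, let $\mathcal D(\Omega)$ be the concentric disk of radius $2\rho a$. All these disks lie in $|z|\le8\rho$.

**THEOREM 2.2.** *Let $N$ be admissible and let $d\ge0$ be an integer. Every square with $\operatorname{def}(N,\mathcal D(\Omega))>d$ has depth $\mathcal O(\Lambda)$ in the quadtree, and the number of such squares is $\tilde{\mathcal O}(\rho^2\nu/(d+1))$.*

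*Proof.* On a disk of radius at most $\tau\sigma$, the entire row space at the center is stationary, with constant $g$. This bounds the depth. At one depth, each point lies in $\mathcal O(\rho^2)$ of the disks $5\mathcal D(\Omega)$, so their masses sum to $\mathcal O(\rho^2\nu)$ by (2.3). By Lemma 2.1, each square being counted contributes at least $\tau^2(d+1)/16$. ∎

Thus, tolerating $d$ nonstationary directions divides the bound on the number of squares by $d+1$.

## 3. Elimination for all shifts in a disk

### 3.1. Reduced forms

Let $\delta=(n/\epsilon)^{-C_0}$, where $C_0$ is a sufficiently large absolute constant. In particular, we require
$$2\cdot10^l\kappa\delta\le e_*.\tag{3.1}$$
Bounds called moderate will not depend on $C_0$.

Suppose a holomorphic function is bounded by $m$ on $\mathcal D$. By Cauchy's estimates, its Taylor polynomial of degree $p$ has error at most $2m\theta^{p+1}/(1-\theta)$ on $\theta\mathcal D$. The same bound holds for its interpolant at $p+1$ equispaced points on the boundary of $\theta\mathcal D$. We fix $p=\mathcal O(\Lambda^2)$, $p\ge1$, so that this bound is at most $\delta/2$ for $m=2\kappa/\sigma$.

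A partially eliminated pencil is represented by a small matrix polynomial, in the following sense.

**DEFINITION 3.1.** Let $N$ be admissible and let $\mathcal D$ lie in $|z|\le8\rho$. A matrix polynomial $F$ of degree at most $p$ is an *$(\alpha,\psi,e)$-reduction* of $N$ on $\mathcal D$ if there are a constant matrix $(Y,X)$ with orthonormal columns and holomorphic matrices $Z,L$ such that $(NY,L)$ is square and, on $\mathcal D$,

- (R1) $\|wN(I-YY^*-XX^*)\|\le\alpha\|wN\|$ for every row vector $w$;
- (R2) $\operatorname{range}(Z-X)\subset\operatorname{range}(Y)$ and $\|Z-X\|\le\psi$;
- (R3) $\|NZ-LF\|\le e$, $\|L\|\le\kappa$, and $\|F\|\le\kappa$.

The reduction is *proper* if $\alpha,\psi\le\frac12$ and $e\le e_*$.

Here $Y$ spans the eliminated variables and $X$ spans the retained ones. The remaining variables have been set to zero. The large matrices $Y,X,Z,L$ are used only in the analysis.

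**LEMMA 3.2.** *For a proper reduction, $\sigma_{\min}(F)\ge\sigma/(10\kappa)$ and $\sigma_{\min}((NY,L))\ge\sigma/(5\kappa)$ on $\mathcal D$.*

*Proof.* By (R1), $\sigma_{\min}(N(Y,X))\ge\sigma/2$. By (R2),
$$(Y,Z)=(Y,X)\begin{pmatrix}I&Y^*Z\\0&I\end{pmatrix},$$
and the inverse of the last factor has norm at most $\frac32$. Thus $\sigma_{\min}(N(Y,Z))\ge\sigma/3$. By (R3), the product $(NY,L)\operatorname{diag}(I,F)$ has $\sigma_{\min}\ge\sigma/5$. Its two factors have norms at most $2\kappa$ and $\kappa$, and the first is square. Both bounds follow. ∎

### 3.2. Finding the stationary rows

Let $F$ be a proper reduction with $f$ rows. Shift and scale the variable so that $\theta\mathcal D$ is the unit disk. For a power series with row vector coefficients, let $\|\cdot\|_{H^2}$ be the Euclidean norm of all its coefficients. Its values on $\theta^2\mathcal D$ are bounded by $\chi$ times this norm.

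Let $\mathcal P_p$ be the space of $1\times f$ polynomials $a$ of degree at most $p$, with the Hilbert norm $\|aF\|_{H^2}$. Let the rows of the $f\times f$ polynomial $P$ be an orthonormal basis of the orthogonal complement of $z\mathcal P_{p-1}$ in $\mathcal P_p$. To compute $P$, form the block Toeplitz Gram matrix of $z^pI,\dots,zI,I$ and take the last block row of the inverse of its lower Cholesky factor.

The next lemma is classical [3, 12]. We include a short proof of the form that we need.

**LEMMA 3.3.** *$P(z)$ is invertible for $|z|<1$, and $\|aP^{-1}\|_{H^2}\le\|aF\|_{H^2}$ for all $a\in\mathcal P_p$.*

*Proof.* Put $a_0=a$ and decompose orthogonally $a_j=w_jP+za_{j+1}$, with $w_j$ constant. Then
$$\|a_jF\|_{H^2}^2=\|w_j\|^2+\|a_{j+1}F\|_{H^2}^2.$$
So the $a_j$ are bounded in $\mathcal P_p$, and $\sum\|w_j\|^2\le\|aF\|_{H^2}^2$. For $|z|<1$, it follows that $a(z)=(\sum w_jz^j)P(z)$. Taking constant $a$ shows that $P(z)$ is invertible. ∎

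**Algorithm 1.** $\mathsf{Split}(F,\mathcal D)$

1. Compute $P$ and $\Theta=PF$.
2. Compute a full SVD $\Theta(0)=Q\Sigma S^*$. Replace $P,\Theta$ by $Q^*P,Q^*\Theta$.
3. Let $t$ count the singular values that are at least $1-\eta^2$. Partition $\Theta=(\Theta_1;\Theta_2)$ after row $t$ and $S=(S_1,S_2)$ after column $t$.
4. Define $G_1=S_1(\Theta_1S_1)^{-1}$ and $G_2=S_2-G_1\Theta_1S_2$, so that $\Theta_1G_1=I$ and $\Theta_1G_2=0$.
5. Let $F^+$ interpolate $\Theta_2G_2$ at $p+1$ equispaced points on the boundary of $\theta^3\mathcal D$.

*Rounding errors.* We use the standard floating point model with unit roundoff $(n/\epsilon)^{-C_1}$, where $C_1$ is chosen after $C_0$. A backward stable SVD of order $m$ is counted as $\tilde{\mathcal O}(m^3)$ flops. Each polynomial is stored in the normalized variable of its disk and is regarded as exact input to the next step.

By Lemma 3.2, the Gram matrix has eigenvalues in $[(\sigma/(10\kappa))^2,\kappa^2]$. The standard bounds for Cholesky factorization and triangular inversion [7] then give $P$ with an error of at most the unit roundoff times a polynomial in $n/\epsilon$ and $p$. The computed SVD factors are similarly close to exactly unitary matrices that diagonalize a similarly small perturbation of $\Theta(0)$.

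In the analysis, $Q,S$ denote these unitary matrices, $t$ is the computed count, and $P,\Theta,G_1,G_2$ are the exact functions that they determine. For large $C_1$,
$$\|\Theta_1(0)S_1-I\|\le2\eta^2,\qquad t\ge\#\{j:\sigma_j(\Theta(0))\ge1-\eta^2/2\}.\tag{3.2}$$
The other operations are products, discrete Fourier transforms, and inversions of $\Theta_1S_1$. The proof below deduces from (3.2) that this matrix is within $\beta$ of $I$. We may therefore choose $C_1$ so that rounding changes each output polynomial by at most $\delta/2$ on its disk.

### 3.3. Reliability of the elimination

**LEMMA 3.4.** *Let $F$ be a proper $(\alpha,\psi,e)$-reduction of $N$ on $\mathcal D$. Then Algorithm 1 has the following properties.*

1. *On $\theta^2\mathcal D$, $\|P\|$ is moderate, $\|\Theta\|\le\chi$, $\|G_1\|\le2$, $\|G_2-S_2\|\le2\beta$, and $\|LP^{-1}\|\le\kappa$.*
2. *On $\theta^3\mathcal D$, $\|F^+\|\le\frac32\chi$, and $F^+$ is an $(\alpha,\psi+3\beta,2e+\kappa\delta)$-reduction of $N$ with*
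$$Y^+=(Y,XS_1),\qquad X^+=XS_2,\qquad Z^+=ZG_2,\qquad L^+=LP^{-1}(0;I_{f-t}).$$
3. *$F^+$ has at most $\operatorname{def}(N,\mathcal D)$ rows.*

*Proof.* For a unit row vector $w$, we have $\|w\Theta\|_{H^2}=1$. This bounds $\Theta$, and Lemma 3.2 then bounds $P$. By (3.2), for a unit row vector $w$ of length $t$,
$$\|w(\Theta_1-S_1^*)\|_{H^2}^2=2-2\operatorname{Re}\,(w\Theta_1(0)S_1w^*)\le4\eta^2.$$
Hence $\|\Theta_1-S_1^*\|\le2\eta\chi=\beta$ on $\theta^2\mathcal D$, which gives the bounds on $G_1$ and $G_2$.

To bound $LP^{-1}$, let $a$ be the Taylor polynomial of degree $p$ of $wL$, where $\|w\|=1$. On $\theta\mathcal D$,
$$\|a-wL\|\le\delta,\qquad \|aF\|\le\|NZ\|+e+\kappa\delta\le2\gamma.$$
Lemma 3.3 gives $\|aP^{-1}\|\le2\chi\gamma$ and $\|P^{-1}\|\le\chi\kappa$ on $\theta^2\mathcal D$. Thus $\|wLP^{-1}\|\le2\chi\gamma+\chi\kappa\delta\le\kappa$. This proves the first statement.

For the second, (R1) is unchanged because $(Y^+,X^+)$ and $(Y,X)$ have the same range. The matrix
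$$Z^+-X^+=(Z-X)S_2+Z(G_2-S_2)$$
has norm at most $\psi+3\beta$. Its range lies in that of $Y^+$, since the range of $G_2-S_2$ lies in that of $S_1$. Finally, $\Theta_1G_2=0$ gives $LFG_2=L^+\Theta_2G_2$. Together with $\|F^+-\Theta_2G_2\|\le\delta$, this yields (R3) and the bound on $F^+$.

For the third statement, let $d=\operatorname{def}(N,\mathcal D)$ and take a stationary space of dimension $\nu-d$. Since $Y$ has $\nu-f$ columns, the vectors $y$ in this space with $yY=0$ form a subspace of dimension at least $f-d$. Take such a unit vector $y$, with $g$ as in (2.2), and put $v=yX=yZ$. By (R1),
$$\|v\|=\|y(Y,X)\|\ge\tfrac12(1-\tau)-\tau\ge\tfrac13.$$
In particular, $y\mapsto v$ is injective.

Since $\|g\|\le2/\sigma$, the Taylor polynomial $a\in\mathcal P_p$ of $gL$ is within $\delta$ of $gL$ on $\theta\mathcal D$. On that disk,
$$\|aF-v\|\le\kappa\delta+\|g\|e+\|gN-y\|\,\|Z\|\le2\tau\le6\tau\|v\|.$$
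Put $w=a(0)P(0)^{-1}$. Lemma 3.3 gives $\|w\|\le(1+6\tau)\|v\|$, and $w\Theta(0)=a(0)F(0)$ is within $6\tau\|v\|$ of $v$. Therefore
$$\|\Theta(0)v^*\|\ge\frac{|w\Theta(0)v^*|}{\|w\|}\ge\frac{1-6\tau}{1+6\tau}\|v\|\ge\Big(1-\frac{\eta^2}2\Big)\|v\|.$$
This holds on a space of dimension at least $f-d$. The minimax principle and (3.2) give $t\ge f-d$. ∎

The bound $\kappa$ on $L$ is reproduced by the step, so it does not grow with the level. Also, although the algorithm sees only the small inexact matrix $F$, the number of delayed rows is bounded by the defect of the original pencil.

## 4. The fast shifted factorization update

### 4.1. Review of HSS forms and the nested pencils

An HSS matrix [2, 14] is defined on a binary tree. The root has $D_i=A$ and empty $U_i,V_i$. A node $i$ with children $j,k$ has
$$D_i=\begin{pmatrix}D_j&U_jB_jV_k^*\\U_kB_kV_j^*&D_k\end{pmatrix},\qquad U_i=\begin{pmatrix}U_jR_j\\U_kR_k\end{pmatrix},\qquad V_i=\begin{pmatrix}V_jW_j\\V_kW_k\end{pmatrix}.$$
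We call the form *standard of rank $r$* if the tree is perfect, the leaf blocks have orders between $r$ and $2r$, and each $U_i,V_i$ has at most $r$ columns, which are orthonormal. We assume such a form, given to working precision, with $\|A\|\le1$. Then $\|B_i\|\le1$. Let $n_i$ be the order of $D_i$.

Choose $C_i$ so that $(C_i,U_i)$ is unitary. At a nonleaf node, take
$$C_i=\big(\operatorname{diag}(C_j,C_k),\ \operatorname{diag}(U_j,U_k)\tilde C_i\big),$$
where $\tilde C_i$ completes $(R_j;R_k)$ to a unitary matrix. These are the shift-independent row transformations of the ULV factorization. Define
$$K_i(z)=C_i^*(zI-D_i,\ \epsilon I),\qquad J_i(z)=\begin{pmatrix}U_i^*(zI-D_i)&\epsilon U_i^*\\V_i^*&0\end{pmatrix},\qquad N_i=(K_i;J_i).$$
The rows of $K_i$ are the equations that involve only the variables of node $i$. The rows of $J_i$ connect the node to the rest of the matrix.

Up to a unitary factor on the left, $N_i$ equals $\begin{pmatrix}zI-D_i&\epsilon I\\V_i^*&0\end{pmatrix}$. This matrix has norm at most $|z|+3$. It has the right inverse
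$$(b_1;b_2)\mapsto\big(V_ib_2;\ \epsilon^{-1}(b_1-(zI-D_i)V_ib_2)\big),$$
of norm at most $(|z|+3)/\epsilon$. Hence $N_i$ and $K_i$ are admissible.

With the columns ordered leaf by leaf, the HSS relations give
$$N_i=\begin{pmatrix}\operatorname{diag}(K_j,K_k)\\ \Phi_i\operatorname{diag}(J_j,J_k)\end{pmatrix},\qquad 
\Phi_i=\begin{pmatrix}(\tilde C_i,(R_j;R_k))^*&0\\0&I\end{pmatrix}\begin{pmatrix}I&0&0&-B_j\\0&-B_k&I&0\\0&W_j^*&0&W_k^*\end{pmatrix}.\tag{4.1}$$
The matrix $\Phi_i$ is constant, has size $\mathcal O(r)$, and satisfies $\|\Phi_i\|\le2$.

Rows that are still delayed at the root will be removed gradually. For this purpose, attach a chain of $\lceil\log_2r\rceil$ nodes above the root. Each has one child, $n_i=n$, empty $J_i$, and $N_i=K_i=K_{\rm root}$. Formulas involving two children apply to it with the second child omitted.

Give the HSS nodes the weight $r_i=r$, and the chain nodes the weights $r_i=r/2,r/4,\dots$. Node $i$ may delay
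$$d_i=\lfloor r_i/(p+1)\rfloor$$
rows. The top node has $d_i=0$. The heights run from $1$ at the leaves to $l\le\log_2n+2$ at the top, and
$$\sum_ir_i^2=\mathcal O(rn).\tag{4.2}$$

### 4.2. Pre-shift factorization

Put $\mathcal D_h(\Omega)=\theta^{6h}\mathcal D(\Omega)$ for $0\le h\le l$. Its radius is at least $\rho$ times the side of $\Omega$. It follows that $\Omega'\subset\Omega$ implies $\mathcal D_h(\Omega')\subset\mathcal D_h(\Omega)$.

The nodes are processed from the bottom up. A leaf starts from the partition $\{\Omega_0\}$, and any other node starts from the common refinement of its children's partitions. Algorithm 2 is applied to each square. A rejected square is quadsected, and its four parts are tried in turn.

**Algorithm 2.** *Pre-shift step for a node $i$ of height $h$ and a square $\Omega$*

1. At a leaf, set $(\hat F;\hat H)=(K_i;J_i)$. Otherwise, take the children's polynomials from their squares containing $\Omega$, and set
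$$(\hat F;\hat H)=\big(\operatorname{diag}(F_j,F_k);\ \Phi_i\operatorname{diag}(H_j,H_k)\big),$$
where $\hat H$ has as many rows as $J_i$.
2. Run $\mathsf{Split}(\hat F,\mathcal D_{h-1}(\Omega))$ to get $P,\Theta,G_1,G_2,F^+$. Let $H^+$ interpolate $\hat HG_2$ at the same points as $F^+$.
3. Run $\mathsf{Split}((F^+;H^+),\theta^3\mathcal D_{h-1}(\Omega))$. Denote its unitary matrix by $(S_1',S_2')$ and its output polynomial by $F'$.
4. Reject $\Omega$ if $F^+$ or $F'$ has more than $d_i$ rows.
5. From a QR factorization of the conjugate-transposed coefficients of $F'$, find a unitary $(E_1,E_2)$ such that $F'E_2=0$ and $E_1$ has at most $d_i(p+1)$ columns. Set $T=(S_1',S_2'E_1)$, $F_i=F^+T$, and $H_i=H^+T$.
6. Accept $\Omega$. Store $F_i,H_i$, pointers to the children's squares, and polynomials that approximate
$$P,\qquad G_1,\qquad G_2T,\qquad \Theta_2G_1,\qquad \hat HG_1\tag{4.3}$$
within $\delta$ on $\Omega$.

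The second call to $\mathsf{Split}$ eliminates no equations. It identifies variables that can be set to zero, which keeps the number of columns from doubling at each level.

By Lemma 3.4 and the proof below, the functions (4.3) are holomorphic with moderate norms on $\mathcal D_h(\Omega)$. Interpolation at equispaced points on the circumcircle of $\Omega$ therefore accomplishes step 6 with degree
$$p_0=\mathcal O(\Lambda/\log\rho).\tag{4.4}$$

The rounding convention of Section 3.2 extends to the other steps. Re-expansion on a smaller disk is a substitution $z\mapsto a+a'z$ with $|a|+|a'|\le1$, and Householder QR is backward stable. For large $C_1$, steps 1 and 5 thus change their output polynomials by at most $\delta$, and $\|F'E_2\|\le\delta$ for an exactly unitary $(E_1,E_2)$ near the computed one.

**PROPOSITION 4.1.** *Let $e_h=10^h\kappa\delta$. If $\Omega$ is accepted at a node $i$ of height $h$, then $(F_i;H_i)$ is a $(7lh\beta,3h\beta,e_h)$-reduction of $N_i$ on $\mathcal D_h(\Omega)$, with left factor of the form $\operatorname{diag}(L_i,I)$. Moreover, $\|F_i\|\le2\chi$ there, and $F_i$ has at most $4r_i$ columns. A square is rejected only if $K_i$ or $N_i$ has defect greater than $d_i$ on $\mathcal D(\Omega)$.*

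*Proof.* We use induction on $h$. By (2.1) and (3.1), all the parameters below are in the proper range. We also note that rows whose left factor is the identity are within $e_*$ of rows of $N_iZ$, and so have norm at most $2\gamma$. The stacked polynomials below therefore have norm at most $2\chi+2\gamma+\delta\le\kappa$.

At a leaf, take $\hat Y$ empty and $\hat X,\hat Z,\hat L$ identity matrices. At any other node, take $\hat Y,\hat X,\hat Z$ to be the direct sums of the children's matrices, and $\hat L=\operatorname{diag}(L_j,L_k,I)$. By (4.1), every row combination of $N_i$ has the form $(w_jN_j,w_kN_k)$, so (R1) is inherited. The error is at most $2e_{h-1}+\kappa\delta\le3e_{h-1}$. Thus $(\hat F;\hat H)$ is a
$$\big(7l(h-1)\beta,\ 3(h-1)\beta,\ 3e_{h-1}\big)\text{-reduction}$$
of $N_i$ with left factor $\operatorname{diag}(\hat L,I)$. Its upper block $\hat F$ is a reduction of $K_i$ with the same parameters.

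Apply Lemma 3.4 to $\hat F$, and append the rows $H^+\approx\hat HG_2$. Then $(F^+;H^+)$ is a $(7l(h-1)\beta,3h\beta,8e_{h-1})$-reduction of $N_i$, with matrices $Y^+,X^+,Z^+$ and $\operatorname{diag}(L^+,I)$. A second application gives $X'=X^+S_2'$, $Z'$, and $L'$ with
$$\|Z'-X'\|\le6l\beta,\qquad \|N_iZ'-L'F'\|\le17e_{h-1}$$
on $\mathcal D_h(\Omega)$. The statement about rejection follows from part 3 of the lemma in these two applications.

Suppose that $\Omega$ is accepted. Set
$$Y_i=Y^+,\qquad X_i=X^+T,\qquad Z_i=Z^+T=\hat ZG_2T,\qquad L_i=L^+.$$
Since $T$ has orthonormal columns, (R2), (R3), and the bound on $F_i$ follow. The discarded directions are the columns of $X'E_2$. Since $\|N_iZ'E_2\|\le18e_{h-1}\le e_*$,
$$\|wN_iX'E_2\|\le6l\beta\|wN_i\|+e_*\|w\|\le7l\beta\|wN_i\|.$$
This proves (R1). Finally, $S_1'$ has at most $d_i+2r_i\le3r_i$ columns and $E_1$ has at most $r_i$. ∎

### 4.3. Post-shift factorization and solution

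Given $\mu\in\Omega_0$, locate it in the partition of the top node. Follow the pointers to obtain one square at each node, and evaluate the stored polynomials (4.3) at $\mu$. This is the entire post-shift factorization. In the rest of this subsection, all functions are evaluated at $\mu$.

For a right-hand side $b$, let $b_i$ be $C_i^*$ times the part of $b$ that belongs to node $i$. Then $b_i=(b_j;b_k;\tilde b_i)$, where $\tilde b_i=b_i$ at a leaf and $\tilde b_i$ is empty on the chain. One upward sweep of the local unitary transformations gives all the $\tilde b_i$ in $\mathcal O(rn)$ flops.

**Algorithm 3.** *Solution with the updated factors*

1. Traverse the tree upward. At a leaf, set $\hat u=\tilde b_i$ and $\hat v=0$. At any other node, set
$$(v';\hat v)=\Phi_i(v_j;v_k),\qquad \hat u=(u_j;u_k;\tilde b_i-v').$$
Then compute, with $s_i$ corresponding to the rows of $\Theta_1$,
$$(s_i;s')=P\hat u,\qquad u_i=s'-(\Theta_2G_1)s_i,\qquad v_i=\hat v+(\hat HG_1)s_i.$$
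2. Traverse the tree downward, starting with empty $\zeta_{\rm top}$. Compute $G_1s_i+(G_2T)\zeta_i$, and at a nonleaf node partition it as $(\zeta_j;\zeta_k)$.
3. The vectors obtained at the leaves form $(x;y)\in\mathbb C^{2n}$ after reordering. Return $x$.

**PROPOSITION 4.2.** *If $C_0$ and $C_1$ are sufficiently large, then for every $\mu\in\Omega_0$ and every $b$, the computed vector $x$ satisfies*
$$\|b-(\mu I-A)x\|^2+\epsilon^2\|x\|^2\le4\min_{x'}\big(\|b-(\mu I-A)x'\|^2+\epsilon^2\|x'\|^2\big).\tag{4.5}$$

*Proof.* Assume $\|b\|=1$. From the computed $s_i,u_i,v_i$, define in exact arithmetic
$$\xi_i=(\xi_j;\xi_k)+\hat ZG_1s_i,\qquad \mathbf r_i=N_i\xi_i-(b_i-L_iu_i;\ v_i),$$
where $(\xi_j;\xi_k)$ is zero at a leaf. By induction, $\xi_i\in\operatorname{range}(Y_i)$.

Suppose that $\|\mathbf r_j\|\le1$ for a child $j$. Then $(K_jY_j,L_j)(Y_j^*\xi_j;u_j)$ has norm at most 2. Lemma 3.2 gives
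$$\|\xi_j\|,\ \|u_j\|\le10\kappa/\sigma,\qquad \|v_j\|\le\gamma\|\xi_j\|+1.$$
If this holds for each child, all the vectors formed at node $i$ in step 1 have moderate norms, uniformly in the height.

By (4.1), apart from the children's residuals and rounding,
$$N_i(\xi_j;\xi_k)=(b_i-\hat L\hat u;\ \hat v).$$
Apart from the error in (R3), adding $\hat ZG_1s_i$ adds $(\hat L\hat FG_1s_i;\hat HG_1s_i)$. With exact local factors,
$$\hat L(\hat u-\hat FG_1s_i)=\hat LP^{-1}\big((s_i;s')-(s_i;\Theta_2G_1s_i)\big)=L_iu_i.$$
The errors omitted here come from (R3), from the approximation of (4.3), and from rounding. Each is at most a moderate multiple of $\delta$. Since $\|\Phi_i\|\le2$,
$$\|\mathbf r_i\|\le3\max(\|\mathbf r_j\|,\|\mathbf r_k\|)+m\delta$$
with $m$ moderate. As $3^l$ is moderate, a large $C_0$ gives $\|\mathbf r_i\|\le\epsilon/100$ at every node, which closes the induction.

Since $Z_i=\hat ZG_2T$, the exact downward sweep below node $i$ produces $\xi_i+Z_i\zeta_i$. Its complete output is thus $\xi=\xi_{\rm top}$. The matrices $G_1$ and $G_2T$ have norms at most 2, so the computed output differs from $\xi$ by a moderate multiple of $\delta$. We take this to be at most $\epsilon/500$.

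At the top node, write $K=C^*(\mu I-A,\epsilon I)$ with $C$ unitary, and $Y=Y_{\rm top}$. Since $d_{\rm top}=0$ and $J_{\rm top}$ is empty, both $L_{\rm top}$ and $X_{\rm top}$ are empty. Hence $KY$ is square, and (R1) with $7l^2\beta=0.07$ gives $\|wKY\|\ge0.9\|wK\|$ for all $w$. Choose $w$ with $wKY=\xi^*Y$. With $K^\dagger$ the pseudoinverse,
$$\|\xi\|^2=wK\xi=(wK)(K^\dagger K\xi)\le\tfrac{10}9\|\xi\|\,\|K^\dagger K\xi\|.$$

Let $m_*=\|K^\dagger C^*b\|$. The minimum in (4.5) is $\epsilon^2m_*^2$, and $m_*\ge\frac15$ because $\|K\|\le5$. Since $\|K^\dagger\|\le1/\epsilon$, we get $\|\xi\|\le\frac{10}9(m_*+\frac1{100})$. The computed vectors also satisfy $\|b-(\mu I-A)x-\epsilon y\|\le\epsilon/50$. Therefore
$$\big(\|x\|^2+\epsilon^{-2}\|b-(\mu I-A)x\|^2\big)^{1/2}\le\|(x;y)\|+\tfrac1{50}\le\tfrac{10}9m_*+\tfrac1{25}\le2m_*.\qquad∎$$

### 4.4. Complexity and accuracy

**THEOREM 4.3.** *Let $A$ be given in a standard HSS form of rank $r$ with $\|A\|\le1$. Let $0<\epsilon\le\frac12$ and $2\le\rho\le n$. In floating point arithmetic with $\mathcal O(\log(n/\epsilon))$ bits, the deterministic algorithms above have the following properties.*

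1. *The pre-shift factorization costs $\tilde{\mathcal O}(\rho^2r^2n)$ flops and stores $\tilde{\mathcal O}(\rho^2rn)$ numbers.*
2. *For every $\mu\in[-2,2]^2$, the post-shift factorization costs $\mathcal O(rn\log(n/\epsilon)/\log\rho)$ flops.*
3. *Each right-hand side then costs $\mathcal O(rn)$ flops, and the output $x$ satisfies (4.5).*
4. *If $\mu$ is not an eigenvalue and $x_*$ solves (1.1), then*
$$\|x-x_*\|\le2\epsilon\|(\mu I-A)^{-1}\|\,\|x_*\|.$$
*If $\sigma_{\min}(\mu I-A)\ge4\epsilon$, then $(\mu I-A-E)x=b$ for some $E$ with $\|E\|\le4\epsilon$.*

*Proof.* Since $d_j+1>r_j/(p+1)$, Proposition 4.1 and Theorem 2.2 show that node $j$ rejects $\tilde{\mathcal O}(\rho^2n_j/r_j)$ squares. The squares tried at node $i$ belong to a quadtree whose nonleaf squares were rejected at $i$ or at a descendant $j$. These descendants have $r_j\ge r_i$, and their orders sum to $n_i$ on each level. So node $i$ tries $\tilde{\mathcal O}(\rho^2n_i/r_i)$ squares.

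Each trial involves polynomials of degree $\mathcal O(p)$ and size $\mathcal O(r_i)$. It costs $\tilde{\mathcal O}(r_i^3)$ flops and stores $\tilde{\mathcal O}(r_i^2)$ numbers. Since $r_i\le r$ and $\sum_in_i=ln$, summation proves the first statement.

Locating $\mu$ takes $\mathcal O(\Lambda)$ comparisons by Theorem 2.2. Evaluating (4.3) costs $\mathcal O(p_0r_i^2)$ flops at node $i$, and Algorithm 3 costs $\mathcal O(r_i^2)$. The second and third statements follow from (4.2), (4.4), and Proposition 4.2.

Taking $x'=x_*$ in (4.5) gives $\|b-(\mu I-A)x\|\le2\epsilon\|x_*\|$, and hence the forward error bound. If $\sigma_{\min}(\mu I-A)\ge4\epsilon$, that bound gives $\|x_*\|\le2\|x\|$. For $b\ne0$ we may then take $E=((\mu I-A)x-b)x^*/\|x\|^2$, and for $b=0$ we take $E=0$. ∎

With $\rho=2$, any $q$ shifted systems cost $\tilde{\mathcal O}(r^2n)+\mathcal O(qrn\Lambda)$ flops in total, in place of $\mathcal O(qr^2n)$. When the rank grows like a power of $n$, a larger $\rho$ also removes the logarithm from the update.

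**COROLLARY 4.4.** *Fix $a,c,C>0$ with $a\le1$. In the setting of Theorem 4.3, suppose $r\ge n^c$ and $\epsilon\ge n^{-C}$. After a precomputation of $\tilde{\mathcal O}(r^{2+a}n)$ flops, each shift in $[-2,2]^2$ costs $\mathcal O(rn)$ flops, with a constant depending on $a,c,C$.*

*Proof.* Take $\rho=\max(2,r^{a/2})$. Then $\Lambda/\log_2\rho\le2(1+C)/(ac)$. ∎

### 4.5. Applications and extensions

- *Rational filters.* One precomputation serves all contours in $\Omega_0$. Applying a $q$-point quadrature filter to $m$ vectors costs $\mathcal O(qrn(\Lambda+m))$ flops, compared with $\mathcal O(qrn(r+m))$ in [15]. The gain is largest for stochastic eigenvalue counts, where $m$ is small.

- *The eigenvalue count threshold.* In the cost model of [15], with about $k$ eigenvalues per subregion, the repeated factorizations contribute $\mathcal O(r^2n^2/k)$. This term leads to the choice of $k$ of order $r$. With the new update it becomes $\mathcal O(rn^2\Lambda/k)+\tilde{\mathcal O}(r^2n)$. Under the same assumptions on the numbers of subregions, quadrature nodes, and iterations, every $k$ with $\Lambda\le k\le r$ then gives the total cost $\mathcal O(rn^2)+\tilde{\mathcal O}(r^2n)$. The term $\mathcal O(rn^2)$, which comes from the solves in the subspace iterations, is unchanged.

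- *Other formats.* Banded and quasiseparable matrices with lower and upper bandwidths or orders at most $r$ have HSS rank at most $2r$. Weakly admissible $\mathcal H$-matrices of rank $r$ have HSS rank $\mathcal O(r\log n)$. Once converted to standard HSS form and scaled, they all admit updates of $\tilde{\mathcal O}(rn)$ flops per shift. Updates for general $\mathcal H$-matrices are left open in [15]. Our result does not cover strong admissibility in two or more dimensions.

## 5. Conclusions

For a non-Hermitian matrix in standard HSS form, all the factorization work that is quadratic in the rank can be done before any shift is known. Up to logarithmic factors, the precomputation costs one factorization and each shift costs one matrix-vector product, as with Hessenberg reduction for dense matrices. The factors are piecewise polynomial in the shift, and the number of pieces is bounded by the degree of the pencil, independently of eigenvector conditioning. It remains open whether the logarithmic factors can be reduced enough for practical use, and whether the same costs can be reached with a backward error proportional to the unit roundoff.
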